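# A Succinctness Trichotomy for Finite-Valued Logics and a Classification of Exact MONIR Rule Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A compliance check on consistent but incomplete evidence is *exact* if it returns a definite verdict precisely when all completions agree on it. This paper asks how the size of an exact check depends on the available truth values and connectives. We prove a trichotomy for all truth-functional logics with finitely many values and connectives that can express Kleene's connectives. Up to constant factors, their smallest exact circuits have the same size as in Kleene's logic, in Belnap's logic with information join, or in Łukasiewicz's three-valued logic. The level is decidable in polynomial time from the truth tables. The levels are exponentially separated, and no three-valued logic lies on the middle one. We then classify sixteen fragments of the rule language MONIR. For admissible rule bases that are exact and conflict-free under its reference policy, these fragments form exactly four levels up to polynomial equivalence. The additional level comes from exemptions and matches no logic covered by the trichotomy.

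## 1 Introduction

Compliance checks are often run while some evidence is still missing. Ideally, a check reports a verdict as soon as the missing evidence can no longer change it. MONIR (Yang, Wu, and Ji 2026) evaluates fixed evidence in polynomial time, whereas its queries over all completions can be coNP-complete. An exact rule base answers such queries by a single evaluation. Every Boolean requirement has one, so the issue is its size.

Exact evaluation in Kleene's logic is known as hazard-free computation (Huffman 1957). Ikenmeyer et al. (2019) proved that it can be exponentially more expensive than Boolean computation. Jukna (2021) analysed the two one-sided kinds of hazard, and Ikenmeyer, Komarath, and Saurabh (2023) gave a communication game for hazard-freeness. These works fix the three values. Different many-valued logics have been compared by consequence and expressive power (Arieli and Avron 1998; Console, Guagliardo, and Libkin 2022). Kawałek and Krzaczkowski (2026) relate circuits over finite algebras, such as simple algebras, to Boolean complexity classes. Closest in form to our result is the theorem of Berkholz, Kuske, and Schwarz (2024) that modal formulas over complete Boolean bases have at most two succinctness classes.

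The design of MONIR suggests a different question. Several rules may support one atom, so evaluation uses the four values of Belnap (1977). The fourth value is intended for conflicts. Does this machinery shorten exact rule bases when the evidence is consistent and no conflict ever arises? Would further values help? And which of MONIR's tests for missing support matter?

The answers form two contributions.

1. Every finite truth-functional logic that expresses Kleene's connectives lies on one of three exponentially separated levels of exact circuit size. In particular, Belnap's logic with join is exponentially more succinct than Kleene's, using circuits in which the fourth value never occurs.
2. Allowing or forbidding shared heads, upper-bounded counts, state tests, and exemptions gives sixteen MONIR fragments. For admissible, conflict-free, exact rule bases under the reference policy, we determine the succinctness of each up to a polynomial.

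All results concern consistent evidence and representations with shared subexpressions. The exponential gaps use known monotone circuit lower bounds.

## 2 Preliminaries

This section introduces exact evaluation and the four size measures that appear in the classification.

### 2.1 Support Values and Exact Evaluation

A value in $\mathbb V_4=\{\mathbf t,\mathbf f,\mathbf n,\mathbf b\}$ records positive support only, negative support only, neither, or both. The *information order* $\sqsubseteq$ is inclusion of support.

Negation swaps the two kinds of support. A conjunction has positive support if both arguments do, and negative support if either does. Disjunction is dual. The *join* $\oplus$ takes the union of support. All four operations are $\sqsubseteq$-monotone. On $\mathbb V_3=\{\mathbf t,\mathbf f,\mathbf n\}$, the operations $\wedge,\vee,\neg$ are Kleene's strong connectives. We identify the Boolean values $1,0$ with $\mathbf t,\mathbf f$.

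Let $\varphi$ be a Boolean function of $x_1,\dots,x_N$, where $N\ge1$. *Evidence* is a vector $\eta\in\mathbb V_3^N$. It is *total* if no entry is $\mathbf n$. A *completion* of $\eta$ is a total $a\sqsupseteq\eta$. Let $\tilde\varphi(\eta)$ be the common value of $\varphi$ on the completions if there is one, and $\mathbf n$ otherwise.

**Lemma 1 (Determined evidence suffices).** *Let $G:\mathbb V_3^N\to\mathbb V_3$ be $\sqsubseteq$-monotone and agree with $\varphi$ on total evidence. Then $G(\eta)\sqsubseteq\tilde\varphi(\eta)$ for all $\eta$. If $G$ agrees with $\tilde\varphi$ wherever $\tilde\varphi\neq\mathbf n$, then $G=\tilde\varphi$.*

*Proof.* We have $G(\eta)\sqsubseteq G(a)=\varphi(a)$ for every completion $a$, and $\tilde\varphi(\eta)$ is the greatest lower bound of these values. The second claim follows because $\mathbf n$ is least. ∎

### 2.2 Size Measures

Boolean circuits have binary AND and OR gates, NOT gates, and free constants. Size is the number of gates. A *monotone* circuit has no NOT gates.

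Let $\Lambda$ be the set of the $2N$ literals. Define $\eta^+,\eta^*\in\{0,1\}^\Lambda$ by letting $\eta^+$ mark the literals with value $\mathbf t$ and $\eta^*$ mark those whose value is not $\mathbf f$. A *De Morgan circuit* is a monotone circuit $M$ with inputs $\Lambda$. By induction on gates, its Kleene value $M[\eta]$ satisfies

$$
M[\eta]=\mathbf t\iff M(\eta^+)=1,\qquad M[\eta]=\mathbf f\iff M(\eta^*)=0. \tag{1}
$$

It is *hazard-free* for $\varphi$ if $M[\eta]=\tilde\varphi(\eta)$ for all $\eta$. The disjunction of all prime implicants is such a circuit (Huffman 1957).

**Definition 1 (Size measures).** A Boolean circuit with inputs $\Lambda$ *certifies* $\varphi$ if, for all evidence $\eta$, it accepts $\eta^+$ exactly when $\tilde\varphi(\eta)=\mathbf t$. Let $\mathsf{mon}(\varphi)$ and $\mathsf{cir}(\varphi)$ be the least sizes of a monotone and of an unrestricted certifying circuit. Let $\mathsf{hf}(\varphi)$ be the least size of a hazard-free circuit. Put

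$$
\begin{aligned}
\mu_{\mathsf K}(\varphi)&=N+\mathsf{hf}(\varphi),\\
\mu_{\mathsf B}(\varphi)&=N+\mathsf{mon}(\varphi)+\mathsf{mon}(\neg\varphi),\\
\mu_{\mathsf A}(\varphi)&=N+\mathsf{mon}(\varphi)+\mathsf{cir}(\neg\varphi),\\
\mu_{\mathsf C}(\varphi)&=N+\mathsf{cir}(\varphi)+\mathsf{cir}(\neg\varphi).
\end{aligned}
$$

A hazard-free circuit certifies $\varphi$, and its De Morgan dual certifies $\neg\varphi$. Hence $\mu_{\mathsf C}\le\mu_{\mathsf A}\le\mu_{\mathsf B}\le2\mu_{\mathsf K}$.

By (1) and Lemma 1, a monotone circuit $M$ certifying $\varphi$ satisfies

$$
M[\eta]\sqsubseteq\tilde\varphi(\eta),\qquad M[\eta]=\mathbf t\iff\tilde\varphi(\eta)=\mathbf t. \tag{2}
$$

Thus $\mu_{\mathsf B}$ is the cost of removing the two kinds of hazard separately, and $\mu_{\mathsf K}$ is the cost of removing them together.

## 3 Finite-Valued Logics

This section proves the trichotomy. The level of a logic depends on whether it can define two binary operations.

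### 3.1 Merges and Absence Tests

**Definition 2 (Logics and exact circuits).** A *logic* $\mathbf L$ consists of a finite set $V\supseteq\mathbb V_3$ and a finite set of total operations on $V$. These are its *connectives*, and they include the constants $\mathbf t,\mathbf f$. An $\mathbf L$-circuit is an acyclic circuit whose gates are connectives. It is *exact* for $\varphi$ if it outputs $\tilde\varphi(\eta)$ on every $\eta\in\mathbb V_3^N$. Its internal gates may take any value in $V$.

The logic is *adequate* if conjunction and negation have exact circuits. In that case, $\mu_{\mathbf L}(\varphi)$ is $N$ plus the least size of an exact $\mathbf L$-circuit for $\varphi$.

In an adequate logic, we write $\wedge,\vee,\neg$ for fixed circuits that act on $\mathbb V_3$ as Kleene's connectives. These simulate hazard-free circuits, so a logic is adequate iff every Boolean function has an exact circuit. No order on $V$ is assumed.

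**Definition 3 (Merge and absence test).** A *merge* is a two-input circuit $\mathsf{mg}$ such that, for both $u\in\{\mathbf n,\mathbf f\}$,

$$
\mathsf{mg}(\mathbf t,u)=\mathbf t,\qquad \mathsf{mg}(u,\mathbf t)=\mathbf f,\qquad \mathsf{mg}(\mathbf n,\mathbf n)=\mathbf n .
$$

An *absence test* is a two-input circuit $\mathsf{ab}$ such that, for both $u\in\{\mathbf n,\mathbf f\}$,

$$
\mathsf{ab}(u,u)=\mathbf t,\qquad \mathsf{ab}(\mathbf t,u)=u .
$$

A merge combines a certificate for $\varphi$ and a certificate for $\neg\varphi$ into one value. An absence test exchanges support and lack of support.

### 3.2 Monotone Extraction

The lower bounds evaluate a circuit on several inputs at once, applying connectives coordinatewise to tuples. The next lemma adapts the conversion of communication protocols into circuits (Karchmer and Wigderson 1990; Razborov 1995; Sokolov 2017).

**Lemma 2 (Monotone extraction).** *Fix a logic and a set $T\subseteq V^i\times V^j$ closed under its connectives. Let $F$ be a circuit in this logic with $N$ inputs. Let $Y\subseteq(V^i)^N$ and $Z\subseteq(V^j)^N$, with vectors $\hat y,\hat z\in\{0,1\}^\Lambda$ attached to their members. Assume:*

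1. *$(F(y),F(z))\notin T$ for all $y\in Y$ and $z\in Z$.*
2. *Whenever $(c,d)=(y_h,z_h)\notin T$ for some $y\in Y$, $z\in Z$ and $h\le N$, there is a literal that is $1$ in every $\hat y'$ with $y'_h=c$ and $0$ in every $\hat z'$ with $z'_h=d$.*

*Then a monotone circuit of size $O(|F|+1)$ accepts every $\hat y$ and rejects every $\hat z$. The constant depends only on the logic, $i$, and $j$.*

*Proof.* For each node $w$ of $F$ and each $(c,d)\notin T$, we construct a monotone circuit $M_{w,c,d}$. It accepts $\hat y$ whenever $w(y)=c$ and rejects $\hat z$ whenever $w(z)=d$.

At an input node, use $0$ if no $y$ gives the value $c$. Otherwise use $1$ if no $z$ gives the value $d$. In the remaining case use the literal from assumption 2.

Let $w=\omega(w_1,\dots,w_r)$. If $\omega(\vec c)=c$ and $\omega(\vec d)=d$, closure of $T$ gives an index $h=h(\vec c,\vec d)$ with $(c_h,d_h)\notin T$. Set

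$$
M_{w,c,d}=\bigvee_{\omega(\vec c)=c}\ \bigwedge_{\omega(\vec d)=d}M_{w_h,c_h,d_h}.
$$

Empty disjunctions are $0$ and empty conjunctions are $1$, which also covers constant gates.

If $w(y)=c$, the actual argument values at $y$ select a disjunct whose conjuncts all accept $\hat y$. If $w(z)=d$, the actual argument values at $z$ select a rejecting conjunct in every disjunct.

Each node adds a bounded number of gates. For the output node $o$, take $\bigvee_{c\in F(Y)}\bigwedge_{d\in F(Z)}M_{o,c,d}$. This is defined by assumption 1 and is correct by the same argument. ∎

### 3.3 The Trichotomy

**Theorem 3 (Succinctness trichotomy).** *Let $\mathbf L$ be an adequate logic. The following hold uniformly over all Boolean functions, with constants depending only on $\mathbf L$.*

1. *If $\mathbf L$ has no merge, then $\mu_{\mathbf L}=\Theta(\mu_{\mathsf K})$.*
2. *If $\mathbf L$ has a merge but no absence test, then $\mu_{\mathbf L}=\Theta(\mu_{\mathsf B})$.*
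3. *If $\mathbf L$ has both, then $\mu_{\mathbf L}=\Theta(\mu_{\mathsf C})$.*

*The applicable case is decidable in polynomial time from the truth tables.*

*Proof.* **Upper bounds.** Simulating a hazard-free circuit gives $\mu_{\mathbf L}=O(\mu_{\mathsf K})$.

For the other cases, compute $u=\bigvee_h(x_h\wedge\neg x_h)$. This is $\mathbf f$ on total evidence and $\mathbf n$ otherwise. Represent the bit $1$ by $\mathbf t$ and the bit $0$ by $u$. Then $\ell\vee u$ represents $\eta^+(\ell)$, and $\wedge,\vee$ act as AND and OR. If an absence test exists, $\mathsf{ab}(\cdot,u)$ acts as NOT.

Simulate circuits certifying $\varphi$ and $\neg\varphi$, using monotone ones in case 2. Their outputs are $(\mathbf t,u)$ if $\tilde\varphi(\eta)=\mathbf t$, and $(u,\mathbf t)$ if $\tilde\varphi(\eta)=\mathbf f$. Otherwise $\eta$ is not total, and the outputs are $(\mathbf n,\mathbf n)$. One merge now yields $\tilde\varphi(\eta)$.

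For the lower bounds, let $F$ be exact for $\varphi$. We may assume that $\varphi$ is nonconstant.

**Case 1.** Write tuples in $V^2\times V^3$ as strings. Let $T$ be the closure of

$$
p=\mathbf{tt}|\mathbf{nfn},\qquad q=\mathbf{nf}|\mathbf{ttn}
$$

under the connectives. A merge exists iff $\mathbf{tt}|\mathbf{ffn}\in T$.

Let $Y$ consist of the pairs $(\eta,a)$ such that $\tilde\varphi(\eta)=\mathbf t$ and $a$ completes $\eta$. Attach $\eta^+$ to such a pair. Let $Z$ consist of the triples $(\theta,a',\mathbf n^N)$ such that $\tilde\varphi(\theta)=\mathbf f$ and $a'$ completes $\theta$. Attach $\theta^*$ to such a triple. The output of $F$ is always $\mathbf{tt}|\mathbf{ffn}$, which is outside $T$.

At input $h$, the tuple is $\eta_ha_h|\theta_ha'_h\mathbf n$. There are fourteen such tuples with $\{\eta_h,\theta_h\}\ne\{\mathbf t,\mathbf f\}$. They are $p$, $q$, the five tuples

$$
\begin{gathered}
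p\vee q=\mathbf{tt}|\mathbf{ttn},\qquad
p\vee\neg p=\mathbf{tt}|\mathbf{ntn},\qquad
q\vee\neg q=\mathbf{nt}|\mathbf{ttn},\\
p\wedge q=\mathbf{nf}|\mathbf{nfn},\qquad
p\wedge\neg(p\wedge q)=\mathbf{nt}|\mathbf{nfn},
\end{gathered}
$$

and the negations of these seven. All belong to $T$. Hence an input tuple outside $T$ has $\{\eta_h,\theta_h\}=\{\mathbf t,\mathbf f\}$. The literal made true by $\eta_h$ is then $1$ in $\eta^+$ and $0$ in $\theta^*$.

Lemma 2 gives a De Morgan circuit of size $O(|F|+1)$. By (1), it agrees with $\tilde\varphi$ wherever $\tilde\varphi\neq\mathbf n$. By Lemma 1, it is hazard-free.

**Case 2.** Let $T\subseteq V^2\times V^2$ be the closure of

$$
p=\mathbf{nf}|\mathbf{tt},\qquad q=\mathbf{nf}|\mathbf{nf}.
$$

An absence test exists iff $\mathbf{tt}|\mathbf{nf}\in T$. So this tuple is outside $T$. The tuple $\mathbf{tt}|\mathbf{ff}$ is also outside $T$, because its disjunction with $q$ is $\mathbf{tt}|\mathbf{nf}$.

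Keep $Y$ as before. Let $Z$ consist of the pairs $(\theta,a')$ such that $a'$ completes $\theta$ and $\varphi(a')=\mathbf f$. Attach $\theta^+$ to such a pair. Every $\theta$ with $\tilde\varphi(\theta)\ne\mathbf t$ occurs, and the output of $F$ is one of the two excluded tuples.

There are ten input tuples $\eta_ha_h|\theta_ha'_h$ with $\eta_h\sqsubseteq\theta_h$. They are

$$
\mathbf{tt}|\mathbf{tt},\qquad p,\qquad q,\qquad p\vee\neg p=\mathbf{nt}|\mathbf{tt},\qquad p\wedge\neg q=\mathbf{nf}|\mathbf{nt},
$$

and their negations. All belong to $T$. For an input tuple outside $T$, the value $\eta_h$ therefore makes a literal true that $\theta_h$ does not.

Lemma 2 gives $\mathsf{mon}(\varphi)=O(|F|+1)$. Applying the argument to $\neg F$ bounds $\mathsf{mon}(\neg\varphi)$.

**Case 3.** Encode $V$ in binary. Every connective becomes a Boolean circuit of bounded size, so $\mu_{\mathsf C}=O(\mu_{\mathbf L})$.

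Finally, the two closures lie in $V^5$ and $V^4$. Each stabilizes within $|V|^5$ rounds. In one round, an $r$-ary connective is applied to at most $(|V|^r)^5$ argument lists, which is polynomial in the size of its table. ∎

We call the three cases *levels* $\mathsf K$, $\mathsf B$, and $\mathsf C$.

**Proposition 4 (The role of the fourth value).** *Let $\mathbf L$ be adequate.*

1. *If $V=\mathbb V_3$, then $\mathbf L$ is not on level $\mathsf B$.*
2. *If its connectives are monotone for a partial order with $\mathbf n<\mathbf t$, then $\mathbf L$ is not on level $\mathsf C$.*

*Proof.* For 1, suppose that $\mathsf{mg}$ is a merge. Then $\neg\mathsf{mg}(y,x)$ is also a merge, so we may assume $\mathsf{mg}(\mathbf t,\mathbf t)\neq\mathbf t$. If this value is $\mathbf f$, then $\mathsf{mg}(\mathbf t,x)\vee y$ is an absence test. If it is $\mathbf n$, then

$$
\mathsf{mg}\bigl(\mathsf{mg}(\mathbf t,x),\ (x\wedge\neg y)\vee\mathsf{mg}(\mathbf t,\mathbf t)\bigr)
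$$

is an absence test. Both claims follow by evaluating the four required argument pairs.

For 2, the equations $\mathsf{ab}(\mathbf n,\mathbf n)=\mathbf t$ and $\mathsf{ab}(\mathbf t,\mathbf n)=\mathbf n$ contradict monotonicity. ∎

Each level contains a familiar logic.

- **Kleene's logic** is on level $\mathsf K$. It stays there after adding finitely many connectives with values in $\{\mathbf n,\mathbf t\}$, even nonmonotone ones. Indeed, all these connectives preserve the relation $\{v,v'\}\ne\{\mathbf t,\mathbf f\}$, and a merge does not.
- **Belnap's logic** with $\wedge,\vee,\neg,\oplus$ is on level $\mathsf B$. It is monotone and has the merge $x\oplus\neg y$. The circuits built with this merge in Theorem 3 never produce $\mathbf b$ on consistent evidence.
- **Łukasiewicz's three-valued logic** is on level $\mathsf C$. The term $Jx=\neg(x\to\neg x)$ is $\mathbf t$ at $\mathbf t$ and $\mathbf f$ elsewhere. Hence $x\wedge\neg Jy$ is a merge and $\neg Jx\vee y$ is an absence test.

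Thus no finite adequate logic that is monotone in the sense of Proposition 4 improves on Belnap's by more than a constant factor.

## 4 Separation Properties

This section separates the four measures. The main construction adds a witness for acceptance and a witness for rejection to the input of a monotone function, as in interpolation arguments (Krajíček 1997). It assigns parity to the remaining inputs, which prevents further large subcubes from being constant.

**Theorem 5 (Transfer of monotone gaps).** *Let $g$ be a monotone Boolean function of $k$ variables, with circuit size $s$ and monotone circuit size $L$. There are functions $\varphi_1,\varphi_2,\varphi_3$ of at most $7k$ variables such that*

$$
\begin{aligned}
\mu_{\mathsf B}(\varphi_1)&=O(k(s+k)),&\quad\mu_{\mathsf K}(\varphi_1)&\ge L,\\
\mu_{\mathsf A}(\varphi_2)&=O(s+k),&\mu_{\mathsf B}(\varphi_2)&\ge L,\\
\mu_{\mathsf C}(\varphi_3)&=O(s+k),&\mu_{\mathsf A}(\varphi_3)&\ge L.
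\end{aligned}
$$

*Proof.* Take seven blocks $x,y^1,y^2,y^3,z^1,z^2,z^3$ of $k$ variables each. Define

$$
\begin{aligned}
P&\iff y^1=y^2=y^3\le x\ \text{ and }\ g(y^1)=1,\\
Q&\iff z^1=z^2=z^3\ge x\ \text{ and }\ g(z^1)=0.
\end{aligned}
$$

Monotonicity of $g$ makes $P$ and $Q$ mutually exclusive. Let $\mathsf{odd}$ be the parity of all $7k$ variables. Put

$$
\varphi_1=P\vee(\neg Q\wedge\mathsf{odd}),\qquad\varphi_2=P,\qquad\varphi_3=g.
$$

Evidence forces $P$ exactly when it fixes $y^1=y^2=y^3=a$ with $g(a)=1$, and fixes $x_i=\mathbf t$ whenever $a_i=1$. Let $G$ be a De Morgan circuit for $g$ of size $O(s)$. Then $P$ is certified by

$$
M_P=G(y^1)\wedge\bigwedge_i\bigl((y_i^1\wedge y_i^2\wedge y_i^3\wedge x_i)\vee(\neg y_i^1\wedge\neg y_i^2\wedge\neg y_i^3)\bigr).
$$

A symmetric circuit certifies $Q$. Both have size $O(s+k)$.

**Upper bound for $\varphi_1$.** Suppose that $\tilde\varphi_1(\eta)=\mathbf t$ and that $\eta$ leaves at least two variables unknown. We claim that $\eta$ forces $P$.

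Completions of even parity exist, and all of them satisfy $P$. Suppose a $y$-variable is unknown. Start from an even completion, and flip this variable together with another unknown one. The two even completions differ in one or two $y$-positions. This is impossible, since distinct triples $(a,a,a)$ differ in at least three positions. So $\eta$ fixes $y^1=y^2=y^3=a$ with $g(a)=1$.

If $a_i=1$ and $x_i$ is not fixed to $\mathbf t$, complete $x_i$ to $\mathbf f$ and use another unknown variable to make the parity even. This completion falsifies $P$, a contradiction. The claim follows.

Let $H$ be a De Morgan circuit for $\varphi_1$ of size $O(s+k)$. With $v$ ranging over the variables, consider

$$
M_P\vee H\vee\bigvee_v\bigl(H|_{v=0}\wedge H|_{v=1}\bigr).
$$

Its Boolean function is $\varphi_1$, so by Lemma 1 it has value $\mathbf t$ only on evidence forcing $\varphi_1$. Conversely, suppose that $\eta$ forces $\varphi_1$. If $\eta$ is total, then $H$ has value $\mathbf t$. If only $v$ is unknown, the disjunct for $v$ has value $\mathbf t$. Otherwise $M_P$ has value $\mathbf t$ by the claim.

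Thus $\mathsf{mon}(\varphi_1)=O(k(s+k))$. The same argument applies to $\neg\varphi_1=Q\vee(\neg P\wedge\neg\mathsf{odd})$.

**Lower bound for $\varphi_1$.** Let $M$ be hazard-free for $\varphi_1$. Substitute $1$ for all $y$-literals of both signs. Substitute $0$ for all $z$-literals and all $\neg x_i$. This gives a monotone circuit $M'$ in $x$.

If $g(a)=1$, let $\eta$ fix $y^1=y^2=y^3=a$ and $x_i=\mathbf t$ for $a_i=1$, leaving the rest unknown. Then $M(\eta^+)=1$. The literal vector used to evaluate $M'(a)$ dominates $\eta^+$, so $M'(a)=1$.

If $g(a)=0$, let $\theta$ fix $z^1=z^2=z^3=a$ and $x_i=\mathbf f$ for $a_i=0$, leaving the rest unknown. Then $M(\theta^*)=0$. The only zeros of $\theta^*$ are $z$-literals and variables $x_i$ with $a_i=0$, so $M'(a)=0$.

Hence $M'$ computes $g$, and $\mathsf{hf}(\varphi_1)\ge L$.

**The function $\varphi_2$.** We already have $\mathsf{mon}(P)=O(s+k)$. Given evidence, put $a_i=1$ iff none of $x_i,y_i^1,y_i^2,y_i^3$ is $\mathbf f$. Some completion satisfies $P$ iff $g(a)=1$ and no $y_i^j$ with $a_i=0$ is $\mathbf t$. Thus $\mathsf{cir}(\neg P)=O(s+k)$.

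Now restrict a monotone circuit certifying $\neg P$ to evidence that supports only literals $\neg x_i$. By the same criterion, it computes $\neg g$ monotonically from these literals. Its dual is a monotone circuit for $g$, so $\mathsf{mon}(\neg P)\ge L$.

**The function $\varphi_3$.** This is the argument of Ikenmeyer et al. (2019). Evaluating $g$ on the least and greatest completions gives $\mu_{\mathsf C}(g)=O(s+k)$. Setting all negative literals to $0$ in a monotone certifying circuit gives $\mathsf{mon}(g)\ge L$. ∎

**Corollary 6 (Exponential gaps).** *For each adjacent pair in $\mu_{\mathsf C},\mu_{\mathsf A},\mu_{\mathsf B},\mu_{\mathsf K}$, there is a polynomial-time computable family on which the first measure is polynomial and the second is $2^{\Omega(\sqrt N)}$.*

*Proof.* Sheshadri (2026, Theorem 4) gives a monotone family in logspace-uniform $\mathsf{NC}^2$ on $k$ variables with monotone circuit size $2^{\Omega(\sqrt k)}$. Apply Theorem 5. ∎

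The polynomial-time family of Tardos (1988) already gives gaps of $2^{N^{\Omega(1)}}$, which suffice for all the distinctions in this paper.

## 5 Rule-Base Realization

This section classifies the fragments of MONIR. Theorem 3 does not apply directly, because MONIR's verdict comes from a policy that reads many rules. This produces the additional level $\mathsf A$.

### 5.1 Exact Rule Bases

We recall the semantics of Yang, Wu, and Ji (2026), following the version listed in the references.

Bodies and targets are built from $\top$, literals, conjunctions, and counts. Suppose that $j^+$ of the $m$ arguments of $\mathsf{count}_{[l,u]}$ have positive support and $j^-$ have negative support. The count has positive support iff $l\le j^+\le u$. It has negative support iff $j^+>u$ or $m-j^-<l$. It is *upper-bounded* if $u<m$.

Support is stored on *carriers*, namely the factual atoms and the symbols $c_r,e_r,m_r$. It is added by four clauses.

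1. A factual rule $\kappa\leadsto\ell$ copies both kinds of support from $\kappa$ to $\ell$.
2. A normative rule $r:\alpha\Rightarrow\omega$ copies both kinds from $\alpha$ to $c_r$. It is *exempted* if $e_r$ is supported. It is *issued* if $c_r$ has positive support and it is not exempted.
3. An issued rule with output $\mathsf{exempt}(r)$ supports $e_r$.
4. A *hard* rule $r$ has output $\mathsf O(\tau)$ or $\mathsf F(\tau)$. Put $\tau_r=\tau$ or $\tau_r=\neg\tau$, respectively. If $r$ is issued, it copies both kinds of support from $\tau_r$ to $m_r$.

Normative bodies may contain *state atoms*, which have value $\mathbf t$ when they hold and $\mathbf n$ otherwise. In particular, $\mathsf{state}(\mathsf{applicable},r)$ holds iff $c_r=\mathbf t$, and $\mathsf{state}(\mathsf{pending},r)$ holds iff $c_r=\mathbf n$.

The *critical* inputs of a rule are the carriers it reads through state atoms or upper-bounded counts, and its own exemption carrier. A rule base is *admissible* if it has a ranking in which producers of inputs rank no higher than their readers, and producers of critical inputs rank strictly lower. Evaluation saturates the ranks of the least such ranking in order.

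The reference policy $\Pi_0$ returns:

- $\mathsf{noncompliant}$ iff some issued hard rule has negative support on $m_r$;
- $\mathsf{undetermined}$ iff some unexempted rule is pending, or some issued hard rule has $m_r=\mathbf n$;
- $\mathsf{conflicted}$ if some carrier is $\mathbf b$, and otherwise only if a body or target becomes $\mathbf b$ or an issued prohibition conflicts with another output;
- $\mathsf{compliant}$ iff it returns none of these three.

Its separate warning label plays no role here.

**Definition 4 (Exact rule base).** Let $x_1,\dots,x_N$ be factual atoms that occur in no factual rule head. Evidence supplies initial support for these atoms only. An admissible rule base is *exact* for $\varphi$ if, for all $\eta\in\mathbb V_3^N$, the policy $\Pi_0$ returns $\mathsf{compliant}$ iff $\tilde\varphi(\eta)=\mathbf t$, returns $\mathsf{noncompliant}$ iff $\tilde\varphi(\eta)=\mathbf f$, and never returns $\mathsf{conflicted}$.

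**Definition 5 (Fragments).** The optional features are:

- $\mathsf H$: shared heads, meaning several factual rules for one atom;
- $\mathsf U$: upper-bounded counts;
- $\mathsf S$: state atoms;
- $\mathsf E$: exemptions.

For $\Phi\subseteq\{\mathsf H,\mathsf U,\mathsf S,\mathsf E\}$, let $\mu_\Phi(\varphi)$ be $N$ plus the least length of an exact rule base whose optional features lie in $\Phi$. Recursion and other counts are always allowed.

The following lemma makes explicit the stable-read property of the source semantics.

**Lemma 7 (Final readings).** *In an admissible rule base, each rule contributes exactly the support that its clauses prescribe in the final configuration. Without $\mathsf U$, factual support is the least set that contains the evidence and is closed under the factual rules.*

*Proof.* When the rank of a rule is processed, its critical inputs are final. With those fixed, its clauses are monotone in support. So everything it adds remains justified. At the end of that rank, all its inputs are final and the rule is saturated. So nothing is missing.

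Without $\mathsf U$, the factual clauses are monotone. Evaluation therefore stays inside the least closed set, and its final result is closed. ∎

### 5.2 Constructions

**Proposition 8 (Realizing the measures).** *Every Boolean function has exact rule bases of length polynomial in:*

1. *$\mu_{\mathsf K}$, using no optional feature;*
2. *$\mu_{\mathsf B}$, using only $\mathsf H$;*
3. *$\mu_{\mathsf C}$, using only $\mathsf U$;*
4. *$\mu_{\mathsf C}$, using only $\mathsf S$ and $\mathsf E$;*
5. *$\mu_{\mathsf A}$, using only $\mathsf E$.*

*Proof.* A circuit over Kleene's connectives can be written with one fresh atom $p$ per gate. Use $\ell_1\wedge\ell_2\leadsto p$ for a conjunction and $\neg\ell_1\wedge\neg\ell_2\leadsto\neg p$ for a disjunction, cancelling double negations. The rules $\top\leadsto p$ and $\top\leadsto\neg p$ give the constants $\mathbf t,\mathbf f$. An atom without rules or evidence gives $\mathbf n$. Let $o$ be an atom with constant value $\mathbf f$.

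All constructions below have acyclic dependency graphs and are therefore admissible. Their support is consistent and they contain no prohibitions, so they never return $\mathsf{conflicted}$. In 1–3 we build an atom $p$ with value $\tilde\varphi(\eta)$ and add the single normative rule $\top\Rightarrow\mathsf O(p)$.

For 1, write out a hazard-free circuit.

For 2, write out monotone circuits certifying $\varphi$ and $\neg\varphi$, with outputs $p_1,p_0$. Add $p_1\leadsto p$ and $p_0\leadsto\neg p$. By (2), $p_1\oplus\neg p_0=\tilde\varphi(\eta)$.

For 3, the rule $\mathsf{count}_{[0,0]}(\ell)\leadsto\neg p_\ell$ gives $p_\ell$ the Boolean value $\eta^+(\ell)$. Write out unrestricted certifying circuits on these atoms, with outputs $p_1,p_0$. Put $p=p_1\vee(\neg p_0\wedge\mathbf n)$.

For 4, take circuits certifying $\varphi$ and $\neg\varphi$ over AND, NOT, and the constant $1$. Inserting gates $v\wedge v$ if necessary, assume that no NOT reads an input directly. For each node $v$, add a rule $h_v$ with output the permission $\mathsf P(o)$, together with $\top\Rightarrow\mathsf{exempt}(h_v)$. The body of $h_v$ is:

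| node $v$ | body |
|---|---|
| input $\ell$, or constant $1$ | $\ell$, or $\top$ |
| $v_1\wedge v_2$ | $\mathsf{state}(\mathsf{applicable},h_{v_1})\wedge\mathsf{state}(\mathsf{applicable},h_{v_2})$ |
| $\neg v_1$ | $\mathsf{state}(\mathsf{pending},h_{v_1})$ |

Bodies of non-input nodes have values in $\{\mathbf t,\mathbf n\}$. By induction, $h_v$ is applicable iff $v$ evaluates to $1$. For the output nodes $v^+,v^-$ certifying $\varphi,\neg\varphi$, add

$$
r:\mathsf{state}(\mathsf{applicable},h_{v^-})\Rightarrow\mathsf O(o),\qquad
q:\mathsf{state}(\mathsf{applicable},h_{v^+})\Rightarrow\mathsf{exempt}(r).
$$

If $\tilde\varphi(\eta)=\mathbf t$, then $r$ is exempted and the verdict is $\mathsf{compliant}$. Otherwise $q$ is pending, and $r$ is violated exactly when $\tilde\varphi(\eta)=\mathbf f$.

For 5, we use the pseudo-complements of Berkowitz (1982). Let $p$ be the output of a monotone circuit certifying $\varphi$. Take an unrestricted circuit certifying $\neg\varphi$ and push its negations to the inputs.

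For each $0\le k\le N$, write out a copy of the latter circuit with output $d_k$. In this copy, read the bit $\eta^+(\ell)$ from $\ell$. Read its complement from a fresh atom defined by the body $\mathsf{count}_{[k,2N-1]}(\Lambda\setminus\{\ell\})$.

Let $w$ be the number of literals supported by $\eta$. If $w=k$, this count has positive support exactly when $\ell$ has none. If $w<k$, it has no positive support. Hence, for $w\le k$, positive support for $d_k$ implies $\tilde\varphi(\eta)=\mathbf f$. For $w=k$, the converse also holds.

Add $\top\Rightarrow\mathsf O(p)$ and, for each $k$, the rules

$$
\begin{gathered}
r_k:d_k\Rightarrow\mathsf O(o),\qquad
q_k:\mathsf{count}_{[k+1,2N]}(\Lambda)\Rightarrow\mathsf{exempt}(r_k),\\
p\Rightarrow\mathsf{exempt}(r_k),\qquad p\Rightarrow\mathsf{exempt}(q_k).
\end{gathered}
$$

If $\tilde\varphi(\eta)=\mathbf t$, then $p=\mathbf t$. All $r_k$ and $q_k$ are exempted, and the verdict is $\mathsf{compliant}$.

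Otherwise $\mathsf O(p)$ is not fulfilled. By (2), it is violated only if $\tilde\varphi(\eta)=\mathbf f$. The rule $r_k$ is exempted exactly when $w>k$, so some $r_k$ is violated iff $\tilde\varphi(\eta)=\mathbf f$. ∎

### 5.3 Classification

The matching lower bounds come from replacing all normative rules by one monotone expression.

**Lemma 9 (Removing the normative layer).** *Let $\mathcal B$ be exact for $\varphi$ and not use $\mathsf U$. There is a polynomial-size circuit $G$ over $\wedge,\vee,\neg,\oplus,\mathbf t,\mathbf f,\mathbf n$ whose output on evidence lies in $\mathbb V_3$. It uses $\oplus$ only if $\mathcal B$ uses $\mathsf H$. Moreover:*

1. *$G(\eta)=\tilde\varphi(\eta)$ whenever $\mathsf{undetermined}$ is not returned.*
2. *If $\mathcal B$ does not use $\mathsf E$, then $G=\tilde\varphi$.*
3. *If $\mathcal B$ does not use $\mathsf S$, then $G(\eta)=\mathbf t$ iff $\tilde\varphi(\eta)=\mathbf t$.*

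*Proof.* Each count is a threshold function, and a polynomial-size monotone circuit for that function reproduces both its support conditions. By Lemma 7, factual values are computed by iterating the factual rules, starting from $\mathbf n$ on the non-evidence atoms. Each atom can gain support only twice, so the iteration unrolls to a polynomial-size circuit. Joins are needed only at shared heads. Since $\mathcal B$ never reports a conflict, the resulting values lie in $\mathbb V_3$.

Let $\hat c_r$ be the body of $r$ with every state atom replaced by $\mathbf t$. Its value lies in $\mathbb V_3$, and $c_r\sqsubseteq\hat c_r$. Define

$$
I_r=\hat c_r\wedge\bigwedge_{q\text{ has output }\mathsf{exempt}(r)}\neg I_q,
\qquad
G=\bigwedge_{r\text{ hard}}(\neg I_r\vee\tau_r).
$$

Admissibility makes this definition acyclic. The circuit $G$ is $\sqsubseteq$-monotone, and its output lies in $\mathbb V_3$.

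For 1, we show by induction on rank that $I_r$ is $\mathbf t$ if $r$ is issued and $\mathbf f$ otherwise. If an issued rule exempts $r$, then $I_r=\mathbf f$. Otherwise $I_r=\hat c_r$, and $r$ is unexempted and hence not pending. So $c_r\in\{\mathbf t,\mathbf f\}$ and $I_r=c_r$.

Every issued hard rule also has $\tau_r\in\{\mathbf t,\mathbf f\}$. Thus $G$ is $\mathbf f$ if some rule is violated and $\mathbf t$ otherwise. Exactness gives the claim.

For 2, part 1 covers $\tilde\varphi(\eta)=\mathbf t$. If $\tilde\varphi(\eta)=\mathbf f$, some hard rule has $c_r=\mathbf t$ and $\tau_r=\mathbf f$. Without exemptions, $I_r=\hat c_r=\mathbf t$, so $G(\eta)=\mathbf f$. Apply Lemma 1.

For 3, one direction again follows from part 1. Without state atoms, $\hat c_r=c_r$. Induction on rank shows that $I_r=\mathbf t$ implies that $r$ is issued, and $I_r=\mathbf f$ implies that it is not. So no rule is violated when $G=\mathbf t$. If $G(\eta)=\mathbf t$, then $G(a)=\mathbf t$ for every completion $a$. Exactness then gives $\varphi(a)=\mathbf t$ for each such $a$. ∎

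Two measures are *polynomially equivalent* if each is bounded by a fixed polynomial in the other.

**Theorem 10 (Classification of MONIR fragments).** *For every $\Phi\subseteq\{\mathsf H,\mathsf U,\mathsf S,\mathsf E\}$, the measure $\mu_\Phi$ is polynomially equivalent to the measure in the table.*

| allowed features $\Phi$ | measure |
|---|---|
| $\emptyset$ or $\{\mathsf S\}$ | $\mu_{\mathsf K}$ |
| $\{\mathsf H\}$ or $\{\mathsf H,\mathsf S\}$ | $\mu_{\mathsf B}$ |
| $\{\mathsf E\}$ or $\{\mathsf H,\mathsf E\}$ | $\mu_{\mathsf A}$ |
| any set containing $\mathsf U$, or both $\mathsf S$ and $\mathsf E$ | $\mu_{\mathsf C}$ |

*The four rows are exponentially separated. The third row is not polynomially equivalent to $\mu_{\mathbf L}$ for any adequate logic $\mathbf L$.*

*Proof.* Proposition 8 gives the upper bounds.

Fixed-evidence verdicts of admissible rule bases under $\Pi_0$ are computable in polynomial time (Yang, Wu, and Ji 2026). An exact rule base therefore gives polynomial-size Boolean circuits certifying $\varphi$ and $\neg\varphi$. This settles the last row and bounds $\mathsf{cir}(\neg\varphi)$ in the third.

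For the other bounds, take $G$ from Lemma 9. Representing each gate by its two support bits gives monotone Boolean circuits for the positive and negative support of $G$.

In the third row, the positive circuit certifies $\varphi$ by part 3. In the second row, the two circuits certify $\varphi$ and $\neg\varphi$ by part 2.

In the first row, $G=\tilde\varphi$ and $G$ contains no join. Replace the constant $\mathbf n$ by $\mathbf t$. This preserves every determined output, so the circuit remains exact by Lemma 1. Pushing negations to the inputs gives a hazard-free De Morgan circuit.

The final assertions follow from Corollary 6 and Theorem 3. ∎

The constructions with exemptions may return $\mathsf{noncompliant}$ together with $\mathsf{undetermined}$. Their advantage depends on this. Call an exact rule base *unambiguous* if it never returns both labels.

**Corollary 11 (Unambiguous verdicts).** *Restrict Definition 5 to unambiguous exact rule bases. The resulting measure is polynomially equivalent to $\mu_{\mathsf C}$ if $\mathsf U\in\Phi$, to $\mu_{\mathsf B}$ if $\mathsf U\notin\Phi$ and $\mathsf H\in\Phi$, and to $\mu_{\mathsf K}$ otherwise. In particular, state atoms and exemptions can be eliminated from such rule bases at polynomial cost.*

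*Proof.* Constructions 1–3 of Proposition 8 are unambiguous and use neither state atoms nor exemptions. The lower bound in terms of $\mu_{\mathsf C}$ holds for all exact rule bases.

An unambiguous exact rule base does not return $\mathsf{undetermined}$ when $\tilde\varphi(\eta)\ne\mathbf n$. Without $\mathsf U$, Lemma 9(1) and Lemma 1 therefore give $G=\tilde\varphi$. The arguments for the first two rows of Theorem 10 now apply. ∎
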